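# Convergence and Sharp Worst-Case Learning Time of the Coordination Degree Method in Deterministic Cooperative Repeated Games

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** CMARL-CD is a cooperative multi-agent reinforcement learning algorithm based on coordination degrees. Cui and Zhang showed that optimal joint actions are locally asymptotically stable for its mean dynamics, provided that no two of them share a component action. We remove this condition and analyze the random algorithm itself, in every finite repeated game with a deterministic, nonconstant common reward. Play almost surely locks into one joint action. For a fixed game, temperature and initialization, that action is optimal except with probability $e^{-\Theta(1/\delta)}$ as the learning rate $\delta$ tends to zero. Our main result determines the worst-case order of the learning time. With $m\ge3$ optimal joint actions, the expected lock-in time is $O(\delta^{-(m+2)/4})$, conditional on an event whose complement is exponentially unlikely. For every $m\ge3$, an explicit game attains this order. Random initialization with a bounded density of bounded support reduces the conditional expected time to $\Theta(\delta^{-1}\log(1/\delta))$ in every such game.

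**INDEX TERMS** Multi-agent reinforcement learning, independent learner, repeated game, convergence time, reinforced process.

## I. INTRODUCTION

In cooperative multi-agent reinforcement learning (MARL), several agents try to maximize a common reward. An independent learner does so without observing the actions of its teammates [1]. When several joint actions are optimal, independent learners must find one and also agree on it, because components of different optimal joint actions may combine badly.

Cui and Zhang [2] proposed CMARL-CD for this problem. Each agent reinforces its own action whenever the reward is at least as large as every earlier reward. Their Theorem 1 states that all optimal joint actions are asymptotically stable for the associated differential equation if distinct optimal joint actions differ in every component. We call this hypothesis the *uniqueness condition*. Games that violate it were studied in [2] by simulation only. The theorem does not address distant initial points, a positive learning rate, or the time needed to learn.

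We address these questions for finite repeated games with a deterministic, nonconstant common reward. In the asymptotic statements, the game, temperature and initialization are fixed and $\delta\to0$.

1. Without the uniqueness condition, the asymptotically stable points of the mean dynamics are exactly the optimal joint actions. Almost every trajectory converges to one of them (Theorem 1).
2. At any learning rate, the algorithm almost surely locks into one joint action. The probability that it is not optimal is $e^{-\Theta(1/\delta)}$ (Theorem 2).
3. With $m\ge3$ optimal joint actions, the worst-case expected lock-in time has order exactly $\delta^{-(m+2)/4}$ (Theorems 3 and 5). The expectation is conditional on an early first optimal play, which fails with exponentially small probability. This is the main result.
4. That conditional expectation is $\Theta(\delta^{-1}\log(1/\delta))$ if $m\le2$, if the uniqueness condition holds, or if the initialization has a bounded density of bounded support (Theorems 3–5).

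The uniqueness condition is thus unnecessary for stability, but dropping it can cost an arbitrarily large power of $1/\delta$ in time. In our extremal example, the stopping rule used in the experiments of [2] even returns a worst joint action with probability tending to one.

Section II discusses earlier work, and Section III fixes notation. Section IV proves convergence and the upper bounds. Section V proves the lower bounds, and Section VI concludes.

## II. RELATED WORK

We group earlier work into results on learning in games and results on reinforced random processes.

In the first group, FMRQ [3] and WRFMR [4] use the frequency of the maximal reward, while LA-OCA [5] and CMARL-CD [2] use an indicator of it. The closest result to ours is the local stability theorem of [2]. Other algorithms have global optimality guarantees in cooperative games, including distributed Q-learning for deterministic problems [6], optimal adaptive learning [7], and the decentralized method of [8]. Their guarantees rely on different update and exploration rules. Independent gradient bandits can be trapped at suboptimal points, and have global rates under structural conditions on the rewards [9]. Follow-the-regularized-leader can need time exponential in the size of a potential game [10], whereas our lower bound concerns a fixed game and a decreasing learning rate. The role of noise in breaking symmetry before fixation was studied in [11]. Volume arguments like the one in Theorem 1 are established tools for game dynamics [12], [13].

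In the second group, Rubin's theorem gives eventual monopoly in a strongly reinforced urn [14]. Menshikov and Shcherbakov [15, Theorem 1.2] prove localization at one vertex for a log-linear growth process in which self-reinforcement dominates. The qualitative part of our Lemma 2 is of the same kind and could also be obtained by their method. Cotar and Limic [16] study attraction times for a fixed reinforcement function, using bounds on the probabilities of count vectors. Our Lemma 1 is a multi-agent counterpart of the upper bound in their Proposition 2, sharpened to an identity.

To our knowledge, the order of the learning time of CMARL-CD has not been determined before. The additional ingredients are an estimate of the extra factor in that identity (Lemma 3) and a sharp inequality for overlapping joint actions (Lemma 4).

## III. PRELIMINARIES OF REPEATED GAMES

### A. COOPERATIVE REPEATED GAMES

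Agent $i\in\{1,\dots,n\}$ has a finite action set $A_i$, and $A=\prod_iA_i$. In round $k=1,2,\dots$, the agents choose a joint action $a(k)$ and all receive $r(a(k))$. The function $r:A\to\mathbb R$ is deterministic and nonconstant. Let $A^*$ be its set of maximizers and $m=|A^*|$.

### B. INCIDENCE VECTORS

Let $N=\sum_i|A_i|$. For $a\in A$, let $v_a\in\{0,1\}^N$ have its ones in the coordinates $(i,a_i)$. Define the *rank* of the game by
$$d=\dim\operatorname{span}\{v_a:a\in A^*\}\le m .$$
We write $|\cdot|$ for the Euclidean norm and set
$$D_a(x)=\langle\mathbf 1-v_a,x\rangle .$$
Then $D_a(v_b)$ is the number of components in which $a$ and $b$ differ. If $x$ is a sum of $s$ incidence vectors, then $D_a(x)=ns-\langle v_a,x\rangle$.

## IV. CONVERGENCE AND LEARNING TIME OF CMARL-CD

### A. FORMULATION OF THE ALGORITHM

We study Algorithm 1 of [2]. Agent $i$ stores coordination degrees $c^i_j$ and independently selects action $j$ with probability $p^i_j\propto e^{c^i_j/T}$. If the reward is at least the current record, the record is set to that reward and an *update* occurs. In an update, each agent adds $\delta$ to the degree of its selected action and subtracts $\delta$ from its other degrees. We initialize the record at $-\infty$ and let the algorithm run indefinitely.

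Put $\beta=2\delta/T$. Adding a constant to all degrees of one agent has no effect. The algorithm is therefore described by a *score* $y\in\mathbb R^N$, which starts at $y(0)=c(0)/T$ and increases by $\beta v_a$ in an update with joint action $a$. At score $y$, action $a$ has probability
$$\pi_y(a)=\frac{W_a(y)}{Z_A(y)},\qquad W_a(y)=e^{\langle v_a,y\rangle},\qquad Z_B(y)=\sum_{b\in B}W_b(y).\tag{1}$$

Define the *discovery time* $\sigma$, the *lock-in time* $\tau$, and the event $\Omega$ of early discovery by
$$\sigma=\inf\{k:a(k)\in A^*\},\quad \tau=\inf\{k\ge0:a(k+1)=a(k+2)=\cdots\},\quad \Omega=\{\sigma\le\lceil1/\beta\rceil\}.$$

Below, $C$ and $\gamma$ denote positive constants that may change from line to line. They may depend on the game and on a bounded set containing the initial score, but never on $\beta$.

We also use the convex function $F=\log Z_{A^*}$. Its gradient and Hessian are the mean and covariance of $v_a$ when $a$ has law $\pi_y(\cdot\mid A^*)$.

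### B. ANALYSIS OF THE MEAN DYNAMICS

As in [2], the mean dynamics assume that the record already equals $\max r$. Let $q^i_j$ be the probability that the joint action is optimal and agent $i$ selects $j$. Then $dc^i_j/dt=2q^i_j-\pi_y(A^*)$, and hence
$$\frac{dp^i_j}{dt}=\frac2T\,p^i_j\Big(q^i_j-\sum_hp^i_hq^i_h\Big).\tag{2}$$
Under the uniqueness condition, this reduces to equation (9) of [2].

**Theorem 1:** Every optimal joint action is a locally exponentially stable critical point of (2). From Lebesgue-almost every joint strategy, the solution converges to an optimal joint action. No other point is asymptotically stable.

*Proof:* Near $a\in A^*$, use the coordinates $p^i_j$ with $j\ne a_i$, and let $\varepsilon$ be their sum. For these coordinates $q^i_j=O(\varepsilon)$, while $\sum_hp^i_hq^i_h=1-O(\varepsilon)$. The Jacobian at $a$ is therefore $-(2/T)I$, which proves the first claim.

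In score coordinates, (2) becomes $dy/dt=(2/T)\pi_y(A^*)\nabla F(y)$. The scalar factor is positive, continuous and bounded. After a change of time, we may thus consider the complete flow $dy/ds=z$, where $z=\nabla F(y)$. Along this flow,
$$\frac d{ds}|z|^2=2\langle z,\nabla^2F\,z\rangle\ge0,\qquad \operatorname{div}\nabla F=n-|z|^2 .$$

Let $E$ be a bounded measurable set of initial scores for which $\lim_s|z|^2\le n-\eta$, where $\eta>0$. By Liouville's formula, its image at time $s$ has volume at least $e^{\eta s}\operatorname{vol}(E)$. Since $|z|\le\sqrt n$, that volume is also $O((1+s)^N)$. Hence $E$ is null, and $|z|^2\to n$ for almost every initial score.

The only points of $\operatorname{conv}\{v_a:a\in A^*\}$ with squared norm $n$ are the $v_a$. By continuity, $z$ converges to one of them. Then $y(s)/s\to v_a$, so the strategies converge to $a$. The map from scores onto interior strategies is a submersion, so the exceptional strategies also form a null set.

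The last claim follows because an asymptotically stable point attracts a set of positive measure. ∎

### C. CONVERGENCE OF THE ALGORITHM

For nonempty $B\subseteq A$, the *$B$-process from $y$* samples joint actions according to (1) and updates exactly when the sample belongs to $B$. Almost surely it makes infinitely many updates. After round $\sigma$, CMARL-CD is an $A^*$-process.

Put $\mu_y(a)=W_a(y)/Z_B(y)$ for $a\in B$. Let $X_s$ be the sum of the incidence vectors of the first $s$ updates. This Markov chain takes the step $v_a$ with probability $\mu_{y+\beta X_s}(a)$. Let $\mathcal L_s$ be the set of possible values of $X_s$. These sets are disjoint, and $|\mathcal L_s|\le(s+1)^N$.

The *backward chain from $y'$* starts at $\tilde X_0=0$ and takes the step $v_a$ with probability $\mu_{y'-\beta\tilde X_s}(a)$. For $x\in\mathcal L_s$, let $h_y(x)$ be the probability that the backward chain from $y+\beta x$ satisfies $\tilde X_s=x$.

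**Lemma 1:** For $x\in\mathcal L_s$,
$$\mathbb P(X_s=x)=e^{-\beta ns}\,\frac{Z_B(y+\beta x)}{Z_B(y)}\,h_y(x).\tag{3}$$

*Proof:* Consider a path $y_t=y_{t-1}+\beta v_{a^t}$ from $y_0=y$ to $y_s=y+\beta x$. Its forward probability is $\prod_t W_{a^t}(y_{t-1})/Z_B(y_{t-1})$. The backward probability of its reversal is $\prod_tW_{a^t}(y_t)/Z_B(y_t)$. Since $W_{a^t}(y_t)=e^{\beta n}W_{a^t}(y_{t-1})$, their ratio is $e^{-\beta ns}Z_B(y_s)/Z_B(y_0)$. Summing over paths gives (3). ∎

**Lemma 2:** For every $\beta>0$, the $B$-process almost surely plays a single element of $B$ in all sufficiently late rounds. If $\beta\le1/2$, the number $U$ of updates up to its lock-in time satisfies $\mathbb EU\le C\beta^{-1}\log(1/\beta)$.

*Proof:* For $s\ge1$, let $G_s$ be the event that some $a\in B$ satisfies $D_a(X_s)\le s/4$ and is played in the round immediately after update $s$. Since $h_y\le1$, (3) gives
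$$\mathbb P(X_s=x)\le\sum_{a\in B}\mu_y(a)e^{-\beta D_a(x)} .$$
Thus the probability that $D_a(X_s)>s/4$ for all $a\in B$ is at most $(s+1)^Ne^{-\beta s/4}$.

If $D_a(X_s)\le s/4$, each $a_i$ has been reinforced at least $s/2$ more times than any other action of agent $i$. The next play is then $a$ with probability at least $1-Ce^{-\beta s/2}$. Consequently,
$$\mathbb P(G_s^c)\le C(s+1)^Ne^{-\beta s/4}.$$

If $G_s$ holds with action $a$, then $D_a(X_{s+1})=D_a(X_s)\le(s+1)/4$. No other $a'$ satisfies this bound, because $D_a(X_{s+1})+D_{a'}(X_{s+1})\ge s+1$. So if $G_s$ holds for all $s\ge s'$, play is constant after update $s'$. The Borel–Cantelli lemma proves the first claim.

For $\beta\le1/2$, summing the bound on $\mathbb P(G_s^c)$ gives
$$\mathbb P(U>s')\le\min\{1,C\beta^{-N-1}e^{-\beta s'/8}\}.$$
Summing over $s'$ proves the second claim. ∎

**Theorem 2:** For all $\delta,T>0$ and all initial degrees, $\tau<\infty$ almost surely, and the strategies converge to the pure joint action $a_\infty=a(\tau+1)$. Almost surely, $a_\infty$ is optimal if and only if $\sigma<\infty$. Moreover,
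$$e^{-C/(1-e^{-\beta})}\le\mathbb P(a_\infty\notin A^*)\le\mathbb P(\Omega^c)\le e^{-\gamma/\beta}.\tag{4}$$

*Proof:* Fix a reward value $\ell$. From the stopping time at which the record becomes $\ell$, the algorithm agrees with the $\{r\ge\ell\}$-process until a larger reward appears. By Lemma 2, on the event that $\ell$ is the final record, play almost surely locks into an action of reward $\ell$. That action is reinforced in every late round, so the strategies converge to it. There are finitely many values of $\ell$, which proves the first two claims.

One update changes each $\log\pi_y(a)$ by at most $\beta n$. In each of the first $\lceil1/\beta\rceil$ rounds, the conditional probability of $A^*$ is therefore at least $e^{-n}\pi_{y(0)}(A^*)$. Hence
$$\mathbb P(\sigma>k)\le e^{-\gamma k}\qquad(0\le k\le\lceil1/\beta\rceil),\tag{5}$$
which gives the upper bounds in (4).

For the lower bound, fix $b\notin A^*$ and put $\kappa_i=1/p^i_{b_i}(0)-1$. The probability of playing $b$ in every round is
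$$\prod_{k\ge0}\prod_i(1+\kappa_ie^{-\beta k})^{-1}\ge\exp\Big(-\frac{\sum_i\kappa_i}{1-e^{-\beta}}\Big).\qquad∎$$

*Remark:* The unconditional mean of $\tau$ is infinite, which is why we condition on $\Omega$ below. Indeed, suppose that $b\notin A^*$ is played in the first $k\ge1$ rounds. This has probability bounded below uniformly in $k$. Let $q_k$ be the conditional probability of discovery in the next round. After such a discovery, the mean wait for another optimal play is at least $e^{-\beta n}/q_k$, and $\tau$ is at least that wait. These disjoint events each contribute at least a fixed positive amount to $\mathbb E\tau$.

### D. UPPER BOUNDS ON THE LEARNING TIME

Lemma 2 bounds the number of updates. The remaining difficulty is that many nonoptimal rounds may separate two updates. From now on, $B=A^*$.

**Lemma 3:** For $\beta\le1/2$, $y$ in a bounded set, and $x\in\mathcal L_s$,
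$$h_y(x)\le C\big(\min\{s+1,1/\beta\}\big)^{-(d-1)/2}.\tag{6}$$

*Proof:* First let $s\le1/\beta$. Define a deterministic path by $\hat y_0=y+\beta x$ and $\hat y_{t+1}=\hat y_t-\beta\nabla F(\hat y_t)$. For $a^1,\dots,a^s\in A^*$, put
$$y_t=\hat y_0-\beta\sum_{j\le t}v_{a^j},\qquad \xi_t=v_{a^t}-\nabla F(\hat y_{t-1}),\qquad M_t=\sum_{j\le t}\xi_j .$$
Then $y_t-\hat y_t=-\beta M_t$ and $|\xi_t|^2\le2n$. Convexity of $F$ gives
$$\sum_{t=0}^{s-1}\log\frac{\mu_{y_t}(a^{t+1})}{\mu_{\hat y_t}(a^{t+1})}\le-\beta\sum_{t=0}^{s-1}\langle\xi_{t+1},M_t\rangle=\frac\beta2\Big(\sum_{t=1}^s|\xi_t|^2-|M_s|^2\Big)\le n .$$
Thus $h_y(x)$ is at most $e^n$ times the probability that *independent* steps with laws $\mu_{\hat y_0},\dots,\mu_{\hat y_{s-1}}$ sum to $x$.

The points $\hat y_t$ stay in a fixed bounded set, so all these laws are bounded below by some $\eta>0$ independent of $\beta$. Choose $d$ linearly independent vectors $v_a$ with $a\in A^*$. Generate each step by drawing uniformly from these vectors with probability $d\eta$, and from a residual law otherwise. The number $J$ of uniform draws is binomial with parameters $s$ and $d\eta$.

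Condition on which draws are uniform and on the values of all other draws. The sum then determines the multinomial count vector of the $J$ uniform draws. By Stirling's formula, each count vector has probability at most $C(J+1)^{-(d-1)/2}$. Since $\mathbb P(J\le d\eta s/2)\le e^{-d\eta s/8}$, averaging proves (6) for $s\le1/\beta$.

For larger $s$, the first backward step gives
$$h_y(x)=\sum_{a\in A^*}\mu_{y+\beta x}(a)\,h_y(x-v_a),$$
where terms with $x-v_a\notin\mathcal L_{s-1}$ are zero. Hence $\max_{\mathcal L_s}h_y$ is nonincreasing in $s$, and the case $s=\lfloor1/\beta\rfloor$ completes the proof. ∎

The next lemma limits how far a nonoptimal joint action can move ahead of all optimal ones. Fix $b\notin A^*$, let $K$ be the convex cone generated by $\{v_a:a\in A^*\}$, and put
$$D=D_b,\qquad g(x)=\min_{a\in A^*}\langle v_b-v_a,x\rangle .$$

**Lemma 4:** If $d\le2$ or the uniqueness condition holds, then $g\le0$ on $K$. If $d\ge3$ and $\alpha=1-2/d$, there are $\kappa>0$ and $z\in K$ such that
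$$g(x)\le\alpha D(x)-\kappa\,|x-D(x)z|\qquad(x\in K).\tag{7}$$

*Proof:* Under the uniqueness condition, every coordinate of $x=\sum_a\lambda_av_a$ equals zero or one of the $\lambda_a$. An action $a$ with largest coefficient then satisfies $\langle v_a,x\rangle\ge\langle v_b,x\rangle$, so $g(x)\le0$.

In general, by Carathéodory's theorem for cones and homogeneity, it suffices to consider $x=\sum_{a\in I}\lambda_av_a$ with $I\subseteq A^*$, $|I|=d$, $\lambda_a\ge0$ and $\sum\lambda_a=1$. Put $H_a=D(v_a)\ge1$. We have $\langle v_b-v_a,v_a\rangle=-H_a$ and $\langle v_b-v_a,v_{a'}\rangle\le H_a$ for every $a'$. Therefore
$$g(x)\le H_a(1-2\lambda_a)\qquad(a\in I).\tag{8}$$
If $d\le2$, some $\lambda_a\ge1/2$, and again $g(x)\le0$.

Let $d\ge3$. If $g(x)>0$, all $\lambda_a$ are below $1/2$. By (8) and Jensen's inequality,
$$D(x)=\sum_{a\in I}\lambda_aH_a\ge g(x)\sum_{a\in I}\frac{\lambda_a}{1-2\lambda_a}\ge\frac{g(x)}{\alpha}.$$
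By strict convexity, equality requires $\lambda_a=1/d$ for all $a\in I$. If $g(x)\le0$, then $g(x)<\alpha D(x)$.

It follows that $G=\alpha D-g$ is nonnegative and has finitely many zeros on the polytope $P=\{x\in K:D(x)=1\}$. Since $G$ is convex, it has at most one. Let $z$ be that zero, or any point of $P$ if there is none.

Divide $P$ into finitely many polytopes on which $G$ is affine. Choose $\kappa>0$ so that $G(w)\ge\kappa|w-z|$ at all their vertices. Convexity of the norm extends this inequality to $P$, and homogeneity gives (7). ∎

**Theorem 3:** Let $\beta\le1/2$. If $d\ge3$, then
$$\mathbb E[\tau\mid\Omega]\le C\beta^{-(d+2)/4}\le C\beta^{-(m+2)/4}.$$
If $d\le2$ or the uniqueness condition holds, then $\mathbb E[\tau\mid\Omega]\le C\beta^{-1}\log(1/\beta)$.

*Proof:* (i) *Reduction.* Condition on a history through round $\sigma$ that belongs to $\Omega$. The resulting score $y$ satisfies $\|y-y(0)\|_\infty\le2$. Let $Q_b$ count the later plays of $b\notin A^*$. Then
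$$\tau\le\lceil1/\beta\rceil+U+\sum_{b\notin A^*}Q_b .\tag{9}$$
By Lemma 2, it remains to bound $\mathbb EQ_b$.

For $x\in\mathcal L_s$, put $u(x)=\mathbb P(X_s=x)$. Given $X_s=x$, the expected number of plays of $b$ before the next update is $R(x)=W_b(y+\beta x)/Z_{A^*}(y+\beta x)$. Thus $\mathbb EQ_b=\sum_xu(x)R(x)$. The definition of $g$ and identity (3) give, respectively,
$$R(x)\le Ce^{\beta g(x)},\qquad u(x)R(x)\le C\,h_y(x)e^{-\beta D(x)}.\tag{10}$$

For integers $j\ge0$, let $S_j=\sum_{D(x)=j}u(x)R(x)$. Each step increases $D(X_s)$ by at least $1$ and at most $n$. Consequently,
$$\sum_{D(x)=j}u(x)\le1,\qquad\text{and}\qquad \frac jn\le s\le j\quad\text{if }x\in\mathcal L_s,\ D(x)=j.\tag{11}$$

(ii) *The case $d\le2$ or the uniqueness condition.* Here $g\le0$, so (10) and (11) give
$$S_j\le C\min\{1,(j+1)^Ne^{-\beta j}\}.$$
Splitting the sum at $j=2(N+1)\beta^{-1}\log(1/\beta)$ yields $\mathbb EQ_b\le C\beta^{-1}\log(1/\beta)$.

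(iii) *The case $d\ge3$.* Put $\Lambda=(d/4)\log(1/\beta)$, so that
$$e^{\alpha\Lambda}=\beta^{-(d-1)/2}e^{-\Lambda}=\beta^{-(d-2)/4}.\tag{12}$$
By (7), (10) and (11), $S_j\le Ce^{\alpha\beta j}$. The terms with $\beta j\le\Lambda$ therefore sum to at most $Ce^{\alpha\Lambda}/\beta$.

Now let $\beta j=\Lambda+t$ with $t>0$. By the same three relations, the points with $D(x)=j$ and $\beta\kappa|x-jz|>t$ together contribute at most
$$Ce^{\alpha(\Lambda+t)-t}=Ce^{\alpha\Lambda}e^{-2t/d}.$$

The other points with $D(x)=j$ are integer points in an affine space of dimension $d-1$, within distance $t/(\beta\kappa)$ of $jz$. There are at most $C\beta^{-(d-1)}(1+t)^{d-1}$ of them. Each belongs to some $\mathcal L_s$ with $s\ge\Lambda/(n\beta)\ge\gamma/\beta$. By (6) and (10), each contributes at most $C\beta^{(d-1)/2}e^{-\Lambda-t}$. Using (12), we obtain
$$S_j\le Ce^{\alpha\Lambda}\big(e^{-2t/d}+(1+t)^{d-1}e^{-t}\big).$$

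Successive values of $t$ differ by $\beta$, so these terms also sum to at most $Ce^{\alpha\Lambda}/\beta$. Hence $\mathbb EQ_b\le C\beta^{-(d+2)/4}$, which dominates the other terms in (9). ∎

The dependence of the exponent on $d$ disappears if, for example, each agent draws its initial degrees independently and uniformly from an interval.

**Theorem 4:** Suppose that $y(0)$ has a bounded density $f$ of bounded support, independent of $\beta$. Then, in every game and for $\beta\le1/2$,
$$\mathbb P(\Omega^c)\le e^{-\gamma/\beta},\qquad \mathbb E[\tau\mid\Omega]\le C\beta^{-1}\log(1/\beta).$$
Conditional on $\Omega$, the expected number of nonoptimal rounds is at most $C/\beta$. The constants may depend on $f$.

*Proof:* Inequality (5) holds uniformly on the support of $f$. This proves the first bound and shows that $\mathbb P(\Omega)$ is bounded away from zero.

Let $Y$ be the score after round $\sigma$. If $\sigma=k$, then $Y=y(0)+\beta x$ for some $x\in\{0,\dots,k\}^N$. By (5), the law of $Y$ restricted to $\Omega$ has density at most
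$$\|f\|_\infty\sum_{k\ge1}(k+1)^Ne^{-\gamma(k-1)}\le C .$$
It is supported in a bounded cube $\mathcal Y$ independent of $\beta$. Since $D(x)\ge s$ on $\mathcal L_s$, (10) gives
$$\mathbb E[Q_b\mathbf 1_\Omega]\le C\sum_{s\ge0}e^{-\beta s}\sum_{x\in\mathcal L_s}\int_{\mathcal Y}h_y(x)\,dy .$$

Substitute $y'=y+\beta x$ in each integral. The inner sum becomes
$$\int\mathbb P_{y'}\big(y'-\beta\tilde X_s\in\mathcal Y\big)\,dy',$$
where $\mathbb P_{y'}$ refers to the backward chain from $y'$. The integrand vanishes unless $y'$ is within sup-distance $\beta s$ of $\mathcal Y$, so the integral is at most $C(1+\beta s)^N$. Hence $\mathbb E[Q_b\mathbf 1_\Omega]\le C/\beta$. The remaining claims follow from $\sigma\le\lceil1/\beta\rceil$, (9) and Lemma 2. ∎

## V. LOWER BOUNDS ON THE LEARNING TIME

The *one-volunteer game* has $m\ge3$ agents with actions $\{0,1\}$. The reward is $1$ if exactly one agent selects action $1$, and $0$ otherwise. This game has $m$ optimal joint actions and rank $d=m$.

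**Theorem 5:**

(a) In every game, uniformly over initial scores in a bounded set,
$$\mathbb P\Big(\tau\ge\frac{\log(1/\beta)}{4n\beta}\Big)\to1\qquad(\beta\to0).$$

(b) Start the one-volunteer game with equal degrees. For every $\varepsilon>0$, there is $\gamma_\varepsilon>0$ such that, for all sufficiently small $\beta$,
$$\mathbb P\big(\tau\ge\gamma_\varepsilon\beta^{-(m+2)/4}\big)\ge1-\varepsilon .$$
In particular, $\mathbb E[\tau\mid\Omega]=\Theta(\beta^{-(m+2)/4})$.

(c) In the setting of (b), stop as in [2] once every agent gives some action probability greater than $0.999$. With probability tending to one as $\beta\to0$, these actions form the zero-reward joint action $(0,\dots,0)$.

*Proof:* (a) Let $k_0=\lceil\log(1/\beta)/(4n\beta)\rceil$. In the first $2k_0$ rounds, every joint action has conditional probability at least $\gamma\sqrt\beta$. Since $|A|\ge2$, the probability that $a(k_0)=\cdots=a(2k_0)$ is at most $(1-\gamma\sqrt\beta)^{k_0}$, which tends to zero. This event contains $\{\tau<k_0\}$.

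(b) By (5), $\sigma\le\beta^{-1/2}$ with probability tending to one. Condition on such a history. Let $w_i(s)$ be the log-odds of action $1$ for agent $i$ after $s$ further updates, so $|w_i(0)|\le\sqrt\beta$. Let $\bar w$ be the mean of the $w_i$, and put
$$\zeta=w-\bar w\mathbf 1,\qquad V=|\zeta|^2,\qquad\alpha=1-2/m .$$

The volunteer in the next update is agent $i$ with probability $\nu_i=e^{\zeta_i}/\sum_le^{\zeta_l}$. That update adds $\beta(2e_i-\mathbf 1)$ to $w$, where $e_i$ is the $i$-th unit vector. Hence
$$\bar w(s)=\bar w(0)-\alpha\beta s,\qquad \mathbb E[V_{s+1}\mid w(s)]\le V_s+4\beta\langle\zeta,\nu\rangle+4\beta^2 .\tag{13}$$

There is $C_0\ge m$ such that $\langle\zeta,\nu\rangle\le(V/m)(1+C_0\sqrt V)$. For $V\le1$, this follows from $\nu_i=(1+\zeta_i)/m+O(V)$ and $\sum_i\zeta_i=0$. For $V>1$, it follows from $\langle\zeta,\nu\rangle\le\sqrt V$.

The function $\phi(V)=V/(1+C_0\sqrt V)^2$ has derivative $(1+C_0\sqrt V)^{-3}$, so it is increasing and concave. Its tangent-line bound and (13) give
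$$\mathbb E[\phi(V_{s+1})\mid w(s)]\le(1+4\beta/m)\phi(V_s)+4\beta^2 .$$
Therefore $(1+4\beta/m)^{-s}(\phi(V_s)+m\beta)$ is a nonnegative supermartingale with initial value at most $2m\beta$.

Fix $\eta\in(0,1)$ and define
$$s_1=\Big\lfloor\frac m{4\beta}\log\frac\eta\beta\Big\rfloor,\qquad \mathcal E=\{V_s\le1\text{ for all }s\le s_1\}.$$
The maximal inequality gives $\mathbb P(\mathcal E^c)\le2m\eta/\phi(1)$. On $\mathcal E$, for $\beta\le1$,
$$w_i(s)\le2-\alpha\beta s\qquad\text{for all }i\text{ and all }s\le s_1 .\tag{14}$$

Let $L=\lfloor1/\beta\rfloor$, which is at most $s_1$ for small $\beta$. The probability of an optimal play is at most $\sum_ie^{w_i}$. On $\mathcal E$, for $s_1-L\le s\le s_1$, it is therefore at most
$$q=me^4(\beta/\eta)^{(m-2)/4}.$$

Consider the $k_1=\lfloor\eta L/q\rfloor$ rounds following update $s_1-L$. Among them, count the updates made in rounds whose conditional success probability is at most $q$. This count has mean at most $k_1q\le\eta L$, so it is below $L$ with probability at least $1-\eta$.

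On $\mathcal E$, the next $L$ updates are all of this kind. Thus, with probability at least $1-C\eta$, at least $k_1-L$ of these rounds are nonoptimal. Since $a_\infty$ is optimal, $\tau\ge k_1-L$. For fixed $\eta$ and $m\ge3$, this quantity has order $\beta^{-(m+2)/4}$. Choosing $\eta$ small proves the probability bound. The statement about the expectation follows from (4) and Theorem 3.

(c) Suppose that $\sigma\le\beta^{-1/2}$ and $\mathcal E$ holds. From the first round through update $s_1$, all log-odds are at most $2<\log999$. No agent gives action $1$ probability above $0.999$ during this period. For small $\beta$, (14) also gives $w_i(s_1)<-\log999$ for every $i$. The rule therefore stops by update $s_1$ and selects $(0,\dots,0)$. This has probability at least $1-C\eta-o(1)$, and $\eta$ is arbitrary. ∎

The same game shows that "almost every" cannot be replaced by "every interior" in Theorem 1. From equal degrees, the time-changed mean dynamics satisfy $\zeta\equiv0$ and $d\bar w/ds=-\alpha$, so they converge to $(0,\dots,0)$.

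## VI. CONCLUSION

In finite repeated games with a deterministic common reward, the stability theorem for CMARL-CD holds without the uniqueness condition and extends to convergence from almost every initial strategy. The random algorithm locks into an optimal joint action except with probability exponentially small in $1/\delta$. Conditional on early discovery, its worst-case expected learning time has order exactly $\delta^{-(m+2)/4}$ for $m\ge3$. Random initialization as in Theorem 4 achieves the smallest possible order, $\delta^{-1}\log(1/\delta)$.

The constants depend on the game and may be large when there are many agents. Their optimal values, noisy rewards, and the stochastic-game version of CMARL-CD are not treated here.
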